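\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}_{+}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp delay bounds and the achievable delay region of an $N$-orbit queue with constant retrial rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stable single server retrial queue with $N$ Poisson inputs, one orbit per input, exponential retrials at constant rates, and class dependent service times of finite variance. We prove a stochastic decomposition for its stationary distribution. It compares the system with a multiclass M/G/1 vacation queue in which the retrial rates do not appear. For every orbit this gives explicit stochastic upper and lower bounds on its size, and explicit bounds on its mean delay. They do not involve the retrial rates of the other orbits, and they are the best possible bounds with this property. We then determine exactly which vectors of mean delays can be obtained by a choice of the retrial rates. We also find the mean delay of the symmetrical system for every $N$, and the heavy traffic limit when the orbits approach saturation on separated scales. No boundary value problem has to be solved.
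\end{abstract}

\section{Introduction}
In a retrial queue a blocked customer waits in an orbit, from which it tries to reach the server again later \cite{art,fal}. Under the constant retrial policy \cite{fay}, a non-empty orbit produces attempts at a rate that does not depend on its size. When several orbits share one server they interact: a successful attempt from one of them makes the server busy, and so sends new customers to all of them. A designer of such a system faces two questions. How much delay can the other orbits inflict on a given one? And which combinations of delays can be produced by tuning the retrial rates? This paper answers both for any number of orbits, with Poisson inputs, exponential retrial times and service times of finite variance.

\subsection{Related work and applications}
Under the classical policy, where the retrial rate is proportional to the orbit size, the mean orbit sizes solve a closed linear system \cite{fali,kulk}. Under the constant policy the moment equations do not close, and exact results have concentrated on two orbits. Avrachenkov, Nain and Yechiali \cite{avr} reduced the case of a common exponential service time to a Riemann--Hilbert problem, and tail asymptotics for that case are given in \cite{song}. Dimitriou \cite{dim}, whose paper is our starting point, treated two orbits with general class dependent service times by a Riemann boundary value problem. He found the mean delay explicitly in the completely symmetrical case. He posed as open problems the delay analysis for $N$ orbits, in particular delay bounds for an individual orbit, and the heavy traffic behaviour. The published work known to us for general $N$ concerns stability \cite{ams}. The exact criterion for two classes is in \cite{amn}.

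We draw on two other lines of work. First, if busy periods are cut out of the time axis, the orbits form a branching queueing network of the kind studied by Br\'azdil and Kiefer \cite{bk}. They characterized stability for bounded batches, and showed that product form fails. For exponential networks with batch movements a geometric product form upper bound is known \cite{mt}; see also \cite{km}. Second, the mean waiting times of a multiclass single server queue under work conserving scheduling fill a polytope \cite{cm,fg,klein}, whose vertices are given by Cobham's priority formula \cite{cob}. That polytope can be derived from quadratic moment identities with nonnegative unknowns \cite{bpt,kk}, and we use this device in Lemma \ref{lem:mom}. Parametric families of schedulers that cover such a polytope go back to \cite{mh}. Our conservation law is akin to the pseudo-conservation laws of polling systems \cite{bg}.

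The model describes streams competing in a carrier sensing network, relays in cooperative wireless systems, and call centers with call-backs; see \cite{avr,dim}. In these settings a retrial rate is often chosen by the owner of the orbit. A guarantee that holds whatever stable rates the others choose is therefore of direct use.

\subsection{Our contribution}
Let orbit $i$ have arrival rate $\lambda_i$, retrial rate $\theta_i$ and load $\rho_i$. Put $\rho_S=\sum_{i\in S}\rho_i$ and $\rho=\sum_i\rho_i$. Two constants $\kappa$ and $r$, defined in (\ref{const}), depend only on the arrival rates and the first two service moments. We show that in a stable system the mean time spent in orbit $i$ is
\begin{equation}\label{intro}
d_i=\frac{1+\kappa+(\theta_i+\lambda_i)w_i}{\theta_i-\kappa\lambda_i},
\qquad\text{where}\qquad
\frac{r}{1-\rho_i}\le w_i\le\frac{r}{(1-\rho)(1-\rho+\rho_i)} .
\end{equation}
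The two ends are the mean waiting times of class $i$ in an M/G/1 vacation queue when it has the highest and the lowest priority. Neither can be improved, for any value of $\theta_i$. The same holds for our bounds on the whole distribution of the orbit size (Theorems \ref{thm:st}--\ref{thm:region}).

We also show that a vector $(d_1,\dots,d_N)$ is the delay vector of some stable choice of retrial rates if and only if
\[
\sum_{i\in S}\rho_id_i>\frac{r\rho_S}{1-\rho_S}\qquad\text{for every non-empty set $S$ of orbits.}
\]

The main new ingredient is Theorem \ref{thm:dec}. The moment equations alone do not give (\ref{intro}), because they contain the covariance between the size of one orbit and the event that another is non-empty. Its sign is not evident, since one transition lowers one orbit and raises the others. Theorem \ref{thm:dec} shows that a customer leaving an orbit leaves behind the stationary idle-time state plus a nonnegative random vector. The conditional laws of this vector satisfy the balance equation of the vacation queue. The theorem also holds for irreducible, positive recurrent branching networks with subcritical batches of finite variance, where it extends Jackson's product form (Section \ref{sec:branch}).

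Section \ref{sec:model} sets up the model and its functional equation, and Section \ref{sec:gen} collects preparatory results. The decomposition is proved in Section \ref{sec:dec}. It is applied to the general system in Section \ref{sec:asym} and to the symmetrical one in Section \ref{sec:sym}. Section \ref{sec:num} gives numerical values.

\section{The model}\label{sec:model}
Customers of class $i=1,\dots,N$ arrive at a single server in independent Poisson streams of rates $\lambda_i>0$, and $\lambda=\sum_i\lambda_i$. A customer who finds the server idle is served at once, for a time distributed as $B_0$. A class $i$ customer who finds it busy joins orbit $i$. While orbit $i$ is non-empty it generates attempts at the exponential rate $\theta_i$. An attempt that finds the server idle moves one customer of that orbit into service, for a time distributed as $B_i$. All these times are independent.

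For $k=0,\dots,N$, the variable $B_k$ has Laplace--Stieltjes transform $\beta_k^*$, mean $b_k>0$ and second moment $b_k^{(2)}<\infty$. These assumptions are in force throughout. For $N=2$ this is the model of \cite{dim}. If the service of a customer who is not blocked depends on its class, as in \cite{amn}, one takes for $B_0$ the mixture with weights $\lambda_i/\lambda$.

Let $e_i$ be the unit vectors and $z^x=\prod_iz_i^{x_i}$. We use the conventions $e_0=0$, $z_0=1$ and $\theta_0=\lambda$. The numbers of customers joining the orbits during $B_k$ have the probability generating function (pgf)
\[
a_k(z)=\beta_k^*(y),\qquad y=\sum_{i=1}^N\lambda_i(1-z_i).
\]
We write $F[x]$ for the coefficient of $z^x$ in a power series $F$, with $F[x]=0$ if $x\notin\Z^N$.

Observe the orbits only while the server is idle. This gives a continuous time Markov chain on $\Z^N$. Its transition rates, including fictitious jumps from a state to itself, and its total rates are
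\begin{equation}\label{rates}
q(x',x)=\sum_{k=0}^N\theta_k\one_{\{x'\ge e_k\}}\,a_k[x-x'+e_k],
\qquad
\Theta(x')=\sum_{k=0}^N\theta_k\one_{\{x'\ge e_k\}} .
\end{equation}
The chain is irreducible, because all coefficients of the $a_k$ are positive. We call the system \emph{stable} if the chain is positive recurrent. In that case $\pi$ is its stationary law, $X=(X_1,\dots,X_N)$ has law $\pi$, and $\Pi(z)=E(z^X)$. The law at service completions, which is the one used in \cite{dim}, is proportional to $\Theta(x)\pi(x)$.

Let $\A$ be the Banach algebra of real power series in $z_1,\dots,z_N$ with absolutely summable coefficients. For $1\le k\le N$ define
\[
R_kF=F|_{z_k=0},\qquad D_kF=\frac{F-R_kF}{z_k},
\]
and let $D_0$ be the identity. These operators are bounded on $\A$ and preserve nonnegativity of coefficients. The $D_k$ commute with each other, and
\begin{equation}\label{leib}
D_k(FG)=F\,D_kG+(D_kF)\,R_kG,\qquad 1\le k\le N .
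\end{equation}
The balance equations $\sum_{x'}\pi(x')q(x',x)=\pi(x)\Theta(x)$ are equivalent to the functional equation
\begin{equation}\label{equ}
\Lc\Pi=0,\qquad\text{where}\quad \Lc F=\sum_{k=0}^N\theta_k(a_k-z_k)D_kF .
\end{equation}

\section{General results}\label{sec:gen}
Put $\rho_i=\lambda_ib_i$ for $1\le i\le N$. When $\rho<1$, define
\begin{equation}\label{const}
\kappa=\frac{\lambda b_0}{1-\rho},\qquad
r=\frac12\sum_{i=1}^N\lambda_ib_i^{(2)}+(1-\rho)\frac{b_0^{(2)}}{2b_0},
\end{equation}
and
\[
\gamma_i=\kappa\lambda_i,\qquad u_i=\frac{\gamma_i}{\theta_i},\qquad
\alpha_i=\frac{1-u_i}{u_i}=\frac{\theta_i-\gamma_i}{\gamma_i},\qquad \gamma_0=\lambda,\qquad u_0=1 .
\]
Thus $\alpha_i$ is the relative spare retrial rate of orbit $i$. Note that
\begin{equation}\label{sums}
\sum_{k=0}^N\gamma_kb_k=\kappa,\qquad \sum_{k=0}^N\gamma_kb_k^{(2)}=2\kappa r .
\end{equation}

Let $L_i$ be the stationary size of orbit $i$ at an arbitrary instant of real time. Let $d_i$ be the long-run mean time spent in orbit $i$ by the customers who join it. The stability criterion below is the one given in \cite{amn} for two classes and in \cite{bk} for networks with bounded batches. We include a proof because neither covers the present model.

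\begin{lemma}\label{lem:stab}
The system is stable if and only if $\rho<1$ and $\theta_i>\gamma_i$ for $i=1,\dots,N$. In that case $P(X_i>0)=u_i$, the server is busy a fraction $\kappa/(1+\kappa)$ of the time, and for $n\ge0$
\begin{equation}\label{real}
P(L_i\ge n)=\frac{P(X_i\ge n)+\kappa u_i^{-1}P(X_i\ge n+1)}{1+\kappa},
\qquad
d_i=\frac{(1+\kappa)E(L_i)}{\gamma_i}.
\end{equation}
\end{lemma}

The four lemmas of this section are proved in the Appendix. From now on $\rho<1$.

\subsection{The vacation queue and its profiles}
Call an $N$-tuple $Q=(Q_1,\dots,Q_N)$ of pgfs on $\Z^N$ a \emph{profile} if, with $Q_0=1$,
\begin{equation}\label{prof}
I(Q):=\sum_{k=0}^N\gamma_k(a_k-z_k)Q_k=0 .
\end{equation}
Let $\K$ be the set of profiles. \emph{It does not depend on the retrial rates.}

To see where (\ref{prof}) comes from, consider an ordinary $N$-class M/G/1 queue with arrival rates $\lambda_i$ and service times $B_i$, whose server takes vacations $B_0$ as long as the system is empty. Fix a non-preemptive priority order, and let $Q_k$ be the pgf of the numbers waiting just after a class $k$ service starts. Then (\ref{prof}) is the balance equation of that queue.

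\begin{lemma}\label{lem:K}
\begin{enumerate}
\item[(i)] If $Q_1,\dots,Q_N\in\A$ have nonnegative coefficients and $I(Q)=0$, then $Q\in\K$.
\item[(ii)] For every ordering of the classes there is a profile in which $Q_k$ does not depend on $z_i$ whenever $i$ precedes $k$.
\item[(iii)] The first moments of the $Q_k$ are bounded uniformly over $\K$, and $\K$ is a compact convex subset of $\A^N$.
\end{enumerate}
\end{lemma}

For $Q\in\K$, let $Q_{ik}(z)$ be the pgf of the $i$th coordinate under $Q_k$, and put $w_{ik}(Q)=Q_{ik}'(1)/\lambda_i\ge0$.

\begin{lemma}\label{lem:mom}
For every $Q\in\K$ and every $S\subseteq\{1,\dots,N\}$, with complement $S^c$ in $\{1,\dots,N\}$,
\begin{equation}\label{setid}
(1-\rho_S)\sum_{i\in S}\rho_iw_{ii}(Q)=r\rho_S+\sum_{i\in S}\sum_{k\in S^c}\rho_i\rho_kw_{ik}(Q).
\end{equation}
\end{lemma}

\subsection{Two extreme cases}
For $0\le z\le1$, let $y_i(z)$ be the unique nonnegative root of the busy period equation
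\[
y=\lambda_i(1-z)+\sum_{1\le k\le N,\ k\ne i}\lambda_k\bigl(1-\beta_k^*(y)\bigr).
\]
Define
\begin{equation}\label{hpm}
h_i^-(z)=\frac{\sum_{0\le k\le N,\,k\ne i}\gamma_k\bigl(1-\beta_k^*(\lambda_i(1-z))\bigr)}{\gamma_i\bigl(\beta_i^*(\lambda_i(1-z))-z\bigr)},
\qquad
h_i^+(z)=\frac{\lambda\bigl(1-\beta_0^*(y_i(z))\bigr)}{\gamma_i\bigl(\beta_i^*(y_i(z))-z\bigr)},
\end{equation}
and
\begin{equation}\label{wpm}
w_i^-=\frac{r}{1-\rho_i},\qquad w_i^+=\frac{r}{(1-\rho)(1-\rho+\rho_i)} .
\end{equation}
We write $\le_{st}$ for the usual stochastic order, both between random variables and between their pgfs.

\begin{lemma}\label{lem:ext}
The functions $h_i^\pm$ are pgfs with means $\lambda_iw_i^\pm$. Every $Q\in\K$ satisfies $h_i^-\le_{st}Q_{ii}\le_{st}h_i^+$.
\end{lemma}

\section{Detailed analysis of the functional equation}\label{sec:dec}
\subsection{Preliminary analysis}
For $1\le k\le N$ and $Q\in\K$, define an $N$-tuple $\Phi_kQ$ by
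\begin{equation}\label{phi}
\begin{aligned}
(\Phi_kQ)_j&=a_kD_kQ_j+R_kQ_j,\qquad j\ne k,\\
(\Phi_kQ)_k&=a_kD_kQ_k+\frac1{\gamma_k}\sum_{l=0}^N\gamma_l\,(D_ka_l)\,R_kQ_l .
\end{aligned}
\end{equation}
Informally, $\Phi_k$ replaces a schedule of the vacation queue by one that keeps one class $k$ service ahead of it whenever possible. Only the following property is needed.

\begin{lemma}\label{lem:phi}
$\Phi_k$ is a continuous map of $\K$ into itself.
\end{lemma}

\begin{proof}
Continuity is clear, and the series in (\ref{phi}) have nonnegative coefficients. Since $Q_j=z_kD_kQ_j+R_kQ_j$, we can rewrite (\ref{phi}) as
\begin{equation}\label{phi2}
(\Phi_kQ)_j-Q_j=(a_k-z_k)D_kQ_j+\frac{\one_{\{j=k\}}}{\gamma_k}\sum_{l=0}^N\gamma_l\bigl(D_k(a_l-z_l)\bigr)R_kQ_l .
\end{equation}
Multiply by $\gamma_j(a_j-z_j)$ and sum over $j=1,\dots,N$. Using $D_kQ_0=0$ and then (\ref{leib}),
\begin{align*}
I(\Phi_kQ)-I(Q)&=(a_k-z_k)\sum_{l=0}^N\gamma_l\Bigl[(a_l-z_l)D_kQ_l+\bigl(D_k(a_l-z_l)\bigr)R_kQ_l\Bigr]\\
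&=(a_k-z_k)\,D_kI(Q).
\end{align*}
Hence $I(\Phi_kQ)=0$, and Lemma \ref{lem:K}(i) gives $\Phi_kQ\in\K$.
\end{proof}

\subsection{The decomposition}
\begin{theorem}\label{thm:dec}
Suppose that the system is stable. Then there are profiles $Q^x\in\K$, $x\in\Z^N$, such that
\begin{equation}\label{dec}
D_k\Pi(z)=u_k\sum_x\pi(x)\,z^x\,Q_k^x(z),\qquad k=1,\dots,N .
\end{equation}
Equivalently, the conditional law of $X-e_k$ given $X_k>0$ is the law of $X+\eta^{(k)}$, where $\eta^{(k)}\in\Z^N$ has pgf $Q_k^x$ given $X=x$.
\end{theorem}

In particular, $E(f(X)\mid X_k=0)\le E(f(X))$ for every bounded increasing $f$.

The idea of the proof is to let the retrial clock of an orbit keep ringing when the orbit is empty. We attach a profile to the chain and apply $\Phi_k$ to it at each such wasted attempt of orbit $k$. Then $Q^x$ is the equilibrium mean of the attached profile in state $x$.

\begin{proof}
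\emph{Step 1: construction of the profiles.} Let $\Theta^*=\sum_{k=0}^N\theta_k$. For a family $\mathbf Q=(Q^x)_{x\in\Z^N}$ of profiles, set
\[
(\mathcal T\mathbf Q)^x=\sum_{x'}\frac{\pi(x')q(x',x)}{\Theta^*\pi(x)}\,Q^{x'}
+\sum_{k\ge1:\,x_k=0}\frac{\theta_k}{\Theta^*}\,\Phi_kQ^x .
\]
By the balance equations, the weights in the first sum add up to $\Theta(x)/\Theta^*$. Those in the second add up to $1-\Theta(x)/\Theta^*$. By Lemmas \ref{lem:K} and \ref{lem:phi}, $\mathcal T$ therefore maps the non-empty convex set $\K^{\Z^N}$ into itself. This set is compact in the product topology, and $\mathcal T$ is continuous by dominated convergence. The Schauder--Tychonoff theorem gives a fixed point, that is, a family such that for all $x$
\begin{equation}\label{fix}
\sum_{x'}\pi(x')q(x',x)Q^{x'}-\pi(x)\Theta(x)Q^x+\pi(x)\sum_{k\ge1:\,x_k=0}\theta_k(\Phi_kQ^x-Q^x)=0 .
\end{equation}
Put $G_k=\sum_x\pi(x)z^xQ_k^x$ for $k=0,\dots,N$. Then $G_0=\Pi$.

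\emph{Step 2: both sides of (\ref{dec}) solve one linear system.} Consider the equations
\begin{equation}\label{sys}
\Lc F_j+\sum_{k=0}^N\theta_k\bigl(D_j(a_k-z_k)\bigr)R_jF_k=0,\qquad j=1,\dots,N,
\end{equation}
for $F_0,\dots,F_N\in\A$. Applying $D_j$ to (\ref{equ}) and using (\ref{leib}) shows that $F_k=D_k\Pi$ is a solution.

Next, multiply the $j$th component of (\ref{fix}) by $z^x$ and sum over $x$. All sums converge in $\A$. By (\ref{rates}), the first two terms give
\[
\sum_x\pi(x)\sum_{k\ge0:\,x\ge e_k}\theta_k(a_k-z_k)\,z^{x-e_k}Q_j^x .
\]
By (\ref{phi2}), the third gives
\[
\sum_x\pi(x)\sum_{k\ge1:\,x_k=0}\theta_k(a_k-z_k)\,z^xD_kQ_j^x
+\frac{\theta_j}{\gamma_j}\sum_{l=0}^N\gamma_l\bigl(D_j(a_l-z_l)\bigr)\sum_{x:\,x_j=0}\pi(x)z^xR_jQ_l^x .
\]
For $F\in\A$ we have $D_k(z^xF)=z^{x-e_k}F$ if $x\ge e_k$, and $D_k(z^xF)=z^xD_kF$ otherwise. Also $R_j(z^xF)=\one_{\{x_j=0\}}z^xR_jF$. The two displays therefore add up to
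\[
\Lc G_j+\frac1{u_j}\sum_{l=0}^N\gamma_l\bigl(D_j(a_l-z_l)\bigr)R_jG_l=0 .
\]
Since $\gamma_l=\theta_lu_l$, this says that $F_k=u_kG_k$ also solves (\ref{sys}).

\emph{Step 3: uniqueness.} The differences $F_k=u_kG_k-D_k\Pi$ solve (\ref{sys}) with $F_0=0$. For $x_j>0$ put $f_j(x)=F_j[x-e_j]$. We take the coefficient of $z^{x-e_j}$ in (\ref{sys}). The terms that carry a minus sign are $\sum_k\theta_kz_kD_kF_j+\theta_jR_jF_j$, and their coefficient is $\Theta(x)f_j(x)$. The other terms are $\theta_ka_kD_kF_j$ and $\theta_k(D_ja_k)R_jF_k$. With $v$ ranging over $\Z^N$, we get
\[
\Theta(x)f_j(x)=\sum_{k=0}^N\theta_k\sum_{v:\,v_j>0}a_k[x-v]\,f_j(v+e_k)
+\sum_{k=1}^N\theta_k\sum_{v:\,v_j=0}a_k[x-v]\,f_k(v+e_k).
\]
Define $\Delta(x)=\max_{j:\,x_j>0}|f_j(x)|$ for $x\ne0$, and $\Delta(0)=0$. Then $\Delta$ is summable. Each pair $(k,v)$ occurs at most once on the right side above, so for every $x$
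\[
\Theta(x)\Delta(x)\le\sum_{k=0}^N\theta_k\sum_va_k[x-v]\,\Delta(v+e_k)=\sum_{x'}\Delta(x')q(x',x).
\]
The two sides have the same finite sum over $x$, so equality holds for every $x$. Thus $\Delta$ is a nonnegative summable solution of the balance equations. By irreducibility it is a multiple of $\pi$. Since $\Delta(0)=0$, it vanishes identically, which proves (\ref{dec}).
\end{proof}

\subsection{General branching networks}\label{sec:branch}
In the proof of Theorem \ref{thm:dec}, the form $a_k=\beta_k^*(y)$ entered only through Lemma \ref{lem:K}. Let $a_0,\dots,a_N$ instead be any pgfs on $\Z^N$ with finite second moments, and let $M_{kl}$ be the mean of the $l$th coordinate under $a_k$. Assume that $M=(M_{kl})_{k,l\ge1}$ has spectral radius below one, and that the chain (\ref{rates}) is irreducible on $\Z^N$ and positive recurrent. Let $\gamma_0=\theta_0$, and let $\gamma_l=\sum_{k=0}^N\gamma_kM_{kl}$, $l\ge1$, be the solution of the traffic equations. It is positive by irreducibility.

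Lemma \ref{lem:K} remains true in this setting, as noted after its proof. Hence so does Theorem \ref{thm:dec}. This covers Jackson networks with batch arrivals. In an ordinary Jackson network the only profile is $Q_1=\dots=Q_N=1$, and (\ref{dec}) becomes $D_k\Pi=u_k\Pi$, which is the geometric product form.

\section{The asymmetrical system}\label{sec:asym}
We return to the retrial queue. The arrival rates and service distributions are fixed, with $\rho<1$. The vector $\theta=(\theta_1,\dots,\theta_N)$ ranges over the stability region $\theta_i>\gamma_i$, or equivalently $\alpha=(\alpha_1,\dots,\alpha_N)$ ranges over $(0,\infty)^N$.

\subsection{Bounds on the orbit size distributions}
Let $X_i^-$ and $X_i^+$ be compound geometric variables with
\begin{equation}\label{Xpm}
E\bigl(z^{X_i^\pm}\bigr)=\frac{1-u_i}{1-u_i\,z\,h_i^\pm(z)},\qquad\text{so that}\qquad
E(X_i^\pm)=\frac{1+\lambda_iw_i^\pm}{\alpha_i}.
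\end{equation}
Their laws involve no retrial rate other than $\theta_i$.

\begin{theorem}\label{thm:st}
In a stable system, $X_i^-\le_{st}X_i\le_{st}X_i^+$ for every $i$. Moreover, for all $n\in\Z^N$,
\[
P(X_1\ge n_1,\dots,X_N\ge n_N)\ge\prod_{i=1}^NP(X_i^-\ge n_i).
\]
\end{theorem}

Replacing $X_i$ by $X_i^\pm$ in (\ref{real}) gives the corresponding bounds for $L_i$.

\begin{proof}
Let $\eta^\pm$ have pgf $h_i^\pm$, and put $g^\pm(m)=P(X_i^\pm\ge m)$ for $m\in\mathbb Z$. By (\ref{Xpm}),
\[
g^\pm(m)=u_iE\bigl(g^\pm(m-1-\eta^\pm)\bigr)\quad(m\ge1),\qquad g^\pm(m)=1\quad(m\le0).
\]
Write $\eta=\eta^{(i)}$ for the vector of Theorem \ref{thm:dec}. By Lemma \ref{lem:ext}, the conditional law of $\eta_i$ given $X$ lies stochastically between the laws of $\eta^-$ and $\eta^+$. So $g(m)=P(X_i\ge m)$ satisfies, for $m\ge1$,
\[
g(m)=u_iP(X_i+\eta_i\ge m-1)\le u_iE\bigl(g(m-1-\eta^+)\bigr).
\]
Induction on $m$ gives $g\le g^+$.

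For the lower bounds, let $V=\{X_l\ge n_l\text{ for all }l\ne i\}$ and $\tilde g(m)=P(X_i\ge m,\,V)$. Since $\eta\ge0$, Theorem \ref{thm:dec} gives, for $m\ge1$,
\[
\tilde g(m)\ge u_iP(X_i+\eta_i\ge m-1,\,V)\ge u_iE\bigl(\tilde g(m-1-\eta^-)\bigr).
\]
As $\tilde g(m)=P(V)$ for $m\le0$, induction gives $\tilde g(m)\ge g^-(m)P(V)$. Applying this to each coordinate in turn proves the product bound, which contains $X_i^-\le_{st}X_i$.
\end{proof}

\subsection{Basic performance metrics}
\begin{theorem}\label{thm:delay}
In a stable system $E(X_i)<\infty$. Define $w_i=w_i(\theta)$ by $\alpha_iE(X_i)=1+\lambda_iw_i$. Then
\begin{equation}\label{delay}
d_i=w_i+\frac{(1+\kappa)(1+\lambda_iw_i)}{\gamma_i\alpha_i}
=\frac{1+\kappa+(\theta_i+\lambda_i)w_i}{\theta_i-\kappa\lambda_i},
\qquad w_i^-\le w_i\le w_i^+ .
\end{equation}
For every $S\subseteq\{1,\dots,N\}$,
\begin{equation}\label{poly}
0\le(1-\rho_S)\sum_{i\in S}\rho_iw_i-r\rho_S
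\le\sum_{i\in S}\sum_{k\in S^c}b_i(1+\lambda_iw_i^+)\,\rho_k\,\frac{\alpha_k}{\alpha_i}.
\end{equation}
In particular, whatever the retrial rates,
\begin{equation}\label{cons}
\sum_{i=1}^N\rho_iw_i=\frac{r\rho}{1-\rho}.
\end{equation}
\end{theorem}

\begin{proof}
Finiteness and $w_i^-\le w_i\le w_i^+$ follow from Theorem \ref{thm:st} and (\ref{Xpm}). By (\ref{real}),
\[
\gamma_id_i=E(X_i)+\kappa\bigl(u_i^{-1}E(X_i)-1\bigr)=(1+\kappa)E(X_i)+\gamma_iw_i ,
\]
which gives (\ref{delay}).

The average $\bar Q=\sum_x\pi(x)Q^x$ is a profile. Taking the mean of the $i$th coordinate in Theorem \ref{thm:dec} gives
\[
E(X_i\mid X_k>0)-\one_{\{i=k\}}=E(X_i)+\lambda_iw_{ik}(\bar Q).
\]
For $k=i$ this says $w_{ii}(\bar Q)=w_i$. For $k\ne i$ the left side is at most $E(X_i)/u_k$, so
\begin{equation}\label{off}
0\le\lambda_iw_{ik}(\bar Q)\le\alpha_kE(X_i)\le\frac{\alpha_k}{\alpha_i}(1+\lambda_iw_i^+).
\end{equation}
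Now (\ref{poly}) follows from Lemma \ref{lem:mom} applied to $\bar Q$. Taking $S=\{1,\dots,N\}$ gives (\ref{cons}).
\end{proof}

Let $d_i^\pm$ be the value of (\ref{delay}) at $w_i=w_i^\pm$. Then $d_i^-\le d_i\le d_i^+$. Since $r\le w_i^-\le w_i^+\le r/(1-\rho)^2$,
\begin{equation}\label{ratio}
\frac{d_i^+}{d_i^-}\le\min\Bigl\{\frac1{(1-\rho)^2},\ 1+\frac{(\theta_i+\lambda_i)\,r}{(1-\rho)^2}\Bigr\}.
\end{equation}
This estimate does not deteriorate as $N$ grows, or as any of the retrial rates approaches its stability threshold. The ratio is $1+O(1/N)$ for an orbit with $\theta_i+\lambda_i=O(1/N)$, when $r$ and $\rho$ are fixed.

\subsection{Sharpness and the achievable region}
Put $\varphi(s)=rs/(1-s)$, and let
\[
\mathcal W=\Bigl\{w\in\mathbb R^N:\ \sum_{i\in S}\rho_iw_i\ge\varphi(\rho_S)\ \text{for all }S,\quad \sum_{i=1}^N\rho_iw_i=\varphi(\rho)\Bigr\}.
\]
This is the classical waiting time polytope \cite{cm,fg}, written for the vacation queue.

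\begin{theorem}\label{thm:region}
Fix the arrival rates and service distributions, with $\rho<1$.
\begin{enumerate}
\item[(i)] Fix $i$ and $\theta_i>\gamma_i$. If $\theta_k\downarrow\gamma_k$ for all $k\ne i$, then $X_i\to X_i^-$ in law and $d_i\to d_i^-$. If $\theta_k\to\infty$ for all $k\ne i$, then $X_i\to X_i^+$ in law and $d_i\to d_i^+$.
\item[(ii)] A vector $\delta\in\mathbb R^N$ equals $(d_1,\dots,d_N)$ for some stable $\theta$ if and only if
\begin{equation}\label{region}
\sum_{i\in S}\rho_i\delta_i>\varphi(\rho_S)\qquad\text{for every non-empty }S\subseteq\{1,\dots,N\}.
\end{equation}
\item[(iii)] The closure of $\{w(\theta):\theta\text{ stable}\}$ is $\mathcal W$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) In the first case, (\ref{poly}) with $S=\{i\}$ gives $w_i\to w_i^-$. In the second, (\ref{poly}) with $S=\{i\}^c$, together with (\ref{cons}), gives
\[
\rho_iw_i\to\varphi(\rho)-\varphi(\rho-\rho_i)=\rho_iw_i^+ .
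\]
This proves the claims on $d_i$. By Theorem \ref{thm:st},
\[
\sum_{m\ge1}\bigl|P(X_i\ge m)-P(X_i^\pm\ge m)\bigr|=\bigl|E(X_i)-E(X_i^\pm)\bigr|=\frac{\lambda_i|w_i-w_i^\pm|}{\alpha_i},
\]
which gives the convergence in law.

(ii) Condition (\ref{region}) is necessary by (\ref{poly}), since $d_i>w_i$.

For sufficiency, we first check that $d=(d_1,\dots,d_N)$ is a continuous function of $\alpha\in(0,\infty)^N$. The variable $X_i^+$ increases stochastically with $u_i$. So along a sequence converging in $(0,\infty)^N$, Theorem \ref{thm:st} bounds each $X_i$ stochastically by one integrable variable. The stationary laws are thus tight and uniformly integrable. Every limit point satisfies the limiting balance equations, and is therefore the limiting stationary law. Hence the means converge.

Let $\delta$ satisfy (\ref{region}). By (\ref{delay}) there is $\varepsilon>0$ such that $\alpha_i=\varepsilon$ implies $d_i(\alpha)>\delta_i$, whatever the other coordinates. For an integer $n>\varepsilon$, consider the map that sends $\alpha\in[\varepsilon,n]^N$ to the coordinatewise projection of $\alpha+d(\alpha)-\delta$ onto $[\varepsilon,n]^N$. By Brouwer's theorem it has a fixed point $\alpha^n$.

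If $d_i(\alpha^n)<\delta_i$, then $\alpha_i^n=\varepsilon$, which contradicts the choice of $\varepsilon$. So $d_i(\alpha^n)\ge\delta_i$ for all $i$, and strict inequality forces $\alpha_i^n=n$.

Suppose that $d(\alpha^n)\ne\delta$ for every $n$. Pass to a subsequence along which each coordinate of $\alpha^n$ either tends to infinity or stays bounded. The set $S$ of coordinates of the first kind is non-empty. For $i\in S$ and $k\in S^c$ we have $\alpha_k^n/\alpha_i^n\to0$, and $d_i-w_i\to0$ by (\ref{delay}). Hence (\ref{poly}) gives
\[
\sum_{i\in S}\rho_i\delta_i\le\sum_{i\in S}\rho_id_i(\alpha^n)\longrightarrow\varphi(\rho_S),
\]
contrary to (\ref{region}). So $d(\alpha^n)=\delta$ for some $n$.

(iii) Theorem \ref{thm:delay} gives $w(\theta)\in\mathcal W$. Conversely, let $w^*\in\mathcal W$ and $\varepsilon>0$. By (ii), some stable $\theta^\varepsilon$ has $d_i=w_i^*+\varepsilon$ for all $i$. Then $w_i(\theta^\varepsilon)\le w_i^*+\varepsilon$ for all $i$, while $\sum_i\rho_i(w_i(\theta^\varepsilon)-w_i^*)=0$. So $w(\theta^\varepsilon)\to w^*$ as $\varepsilon\downarrow0$.
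\end{proof}

Only $N$ of the inequalities (\ref{region}) have to be checked. Number the classes so that $\delta_1\le\dots\le\delta_N$, and put $\sigma_k=\rho_1+\dots+\rho_k$, with $\sigma_0=0$. Let $\ell$ be the piecewise linear function through the points $(\sigma_k,\sum_{i\le k}\rho_i\delta_i)$. Then $\sum_{i\in S}\rho_i\delta_i\ge\ell(\rho_S)$ for every $S$, and $\ell-\varphi$ is concave on each interval $[\sigma_{k-1},\sigma_k]$. So the sets $S=\{1,\dots,k\}$ suffice.

\subsection{Heavy traffic}
The regime proposed in \cite{dim} is reached by letting all $\alpha_i\to0$. By (\ref{Xpm}), $\alpha_iX_i^\pm$ then converges to an exponential variable with mean $1+\lambda_iw_i^\pm$. By Theorem \ref{thm:st}, every limit law of $\alpha_iX_i$ lies stochastically between these two. When the $\alpha_i$ vanish on separated scales, the decomposition identifies the joint limit. This regime, and the product form it leads to, were found for generalized Jackson networks by Dai, Glynn and Xu \cite{dgx}.

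\begin{theorem}\label{thm:ht}
Fix the arrival rates and service distributions, with $\rho<1$. Let $\theta$ vary in the stability region so that $\alpha_1\to0$ and $\alpha_{k+1}/\alpha_k\to0$ for $k<N$. Put
\[
c_k=\frac{r}{(1-\sigma_{k-1})(1-\sigma_k)},\qquad \sigma_k=\rho_1+\dots+\rho_k .
\]
Then $w_k\to c_k$ for each $k$, and $(\alpha_1X_1,\dots,\alpha_NX_N)$ converges in law to a vector of independent exponential variables with means $1+\lambda_kc_k$.
\end{theorem}

\begin{proof}
By (\ref{off}), $E(w_{il}(Q^X))=w_{il}(\bar Q)\to0$ whenever $i<l$. Apply (\ref{setid}) to the random profile $Q^X$, with $S=\{1,\dots,k\}$ and with $S=\{1,\dots,k-1\}$. Since $\rho_kc_k=\varphi(\sigma_k)-\varphi(\sigma_{k-1})$, we get
\begin{equation}\label{L1}
E\bigl|w_{kk}(Q^X)-c_k\bigr|\to0 .
\end{equation}
In particular $w_k\to c_k$.

Fix $k$ and $s_1,\dots,s_N\ge0$. Let $z_i=1$ for $i<k$ and $z_i=e^{-\alpha_is_i}$ for $i\ge k$. Two estimates hold uniformly over $Q\in\K$. First, by Lemma \ref{lem:K}(iii),
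\[
0\le Q_{kk}(z_k)-Q_k(z)\le\sum_{i>k}\alpha_is_i\lambda_iw_{ik}(Q)=o(\alpha_k).
\]
Second, since $t\mapsto e^{-t}-1+t$ is increasing on $[0,\infty)$, Lemma \ref{lem:ext} gives
\[
0\le Q_{kk}(z_k)-1+\alpha_ks_k\lambda_kw_{kk}(Q)\le h_k^+(z_k)-1+\alpha_ks_k\lambda_kw_k^+=o(\alpha_k).
\]
As $u_k=1/(1+\alpha_k)$, it follows that, uniformly over $\K$,
\[
1-u_kz_kQ_k(z)=\alpha_k\bigl(1+s_k+s_k\lambda_kw_{kk}(Q)\bigr)+o(\alpha_k).
\]
By Theorem \ref{thm:dec}, $R_k\Pi=\Pi-z_kD_k\Pi=E\bigl(z^X(1-u_kz_kQ_k^X)\bigr)$. Put $\psi_k=E\exp(-\sum_{i\ge k}s_i\alpha_iX_i)$, with $\psi_{N+1}=1$. Using (\ref{L1}),
\[
\alpha_k^{-1}R_k\Pi(z)=\bigl(1+s_k(1+\lambda_kc_k)\bigr)\psi_k+o(1).
\]
The left side does not depend on $s_k$. Comparing with $s_k=0$ gives
\[
\bigl(1+s_k(1+\lambda_kc_k)\bigr)\psi_k=\psi_{k+1}+o(1).
\]
Hence $\psi_1\to\prod_k(1+s_k(1+\lambda_kc_k))^{-1}$, as required.
\end{proof}

\section{Explicit expressions for the symmetrical model}\label{sec:sym}
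Let $\lambda_i=\lambda/N$, $\theta_i=\bar\theta/N$ and $B_1\sim\dots\sim B_N$, with $B_0$ arbitrary. For $N=2$ this is the modified symmetrical model, which \cite{dim} treats through a boundary value problem. If the system is stable, all $w_i$ are equal, so (\ref{cons}) gives $w_i=r/(1-\rho)$. Therefore, for every $N$,
\begin{equation}\label{symd}
d_i=\frac{N(1-\rho+\lambda b_0)+(\bar\theta+\lambda)\,r}{\bar\theta(1-\rho)-\lambda^2b_0}.
\end{equation}
If $B_0$ also has the common distribution, with moments $b$ and $b^{(2)}$, this becomes
\[
d_i=\frac{N+(\bar\theta+\lambda)\,b^{(2)}/(2b)}{\bar\theta-\lambda b\,(\lambda+\bar\theta)} .
\]
As a check, departures and arrivals see the same law of the total number in the system. So in this last case the mean size of one orbit at service completions is $\rho(1+\lambda d_i)/N$. For $N=2$ this agrees with the expression found in \cite[Section 6]{dim}.

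\section{A numerical example}\label{sec:num}
Let all service times be Erlang-2 with mean $1$, and let $\lambda_i=1/(2N)$. Then $\rho=1/2$, $\kappa=1$ and $r=3/4$. Choose $\theta_1$ so that $u_1=0.9$. Formula (\ref{delay}) becomes $d_1=36N+19w_1$. Table \ref{tab} shows the infimum and supremum of $d_1$ over all stable choices of $\theta_2,\dots,\theta_N$, and its value when all rates equal $\theta_1$.

\begin{table}[ht]
\centering
\begin{tabular}{rrrrr}
\hline
$N$ & $d_1^-$ & equal rates & $d_1^+$ & $d_1^+/d_1^-$\\
\hline
2 & 91.0 & 100.5 & 110.0 & 1.21\\
5 & 195.8 & 208.5 & 227.5 & 1.16\\
20 & 734.6 & 748.5 & 774.3 & 1.05\\
100 & 3614.3 & 3628.5 & 3656.4 & 1.01\\
\hline
\end{tabular}
\caption{Range of the mean delay in orbit 1 as the other retrial rates vary.}
\label{tab}
\end{table}

With twenty orbits, the other nineteen can change the delay of orbit 1 by only about five percent, however they choose their rates within the stability region.

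\section{Conclusion and future work}
We have obtained the bounds on individual orbit delays for $N$ orbits that were asked for in \cite{dim}. They are optimal among bounds that do not use the other retrial rates. We have also found the exact set of achievable mean delay vectors.

We have not found $\Pi$, or the individual $w_i$, in closed form for a general asymmetrical system. Nor have we identified the heavy traffic limit when the $\alpha_i$ vanish at comparable speeds, where we only have bounds. Both tasks require more information about the profiles $Q^x$. Theorem \ref{thm:region} also raises two questions that we leave open: whether $d_i$ is increasing in $\theta_k$ for $k\ne i$, and whether the retrial rates that produce a given delay vector are unique.

\section*{Appendix}
\paragraph{Proof of Lemma \ref{lem:stab}.}
Suppose that the system is stable. Put $p_0=1$, $p_k=P(X_k>0)=D_k\Pi(\one)$ and $C=\sum_{k=0}^N\theta_kp_kb_k$. In (\ref{equ}), set $z_l=1$ for $l\ne i$, divide by $1-z_i$ and let $z_i\uparrow1$. This gives $\theta_ip_i=\lambda_iC$, and therefore $C=\lambda b_0+\rho C$. So $\rho<1$, $C=\kappa$ and $p_i=u_i$. Also $u_i<1$, because $\pi(0)>0$.

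For the converse we use Loynes' construction \cite{loy}. Take independent Poisson processes on $\mathbb R$ of rates $\theta_0,\dots,\theta_N$, and give the points of the $k$th independent marks with pgf $a_k$. A point of the $k$th process with mark $A$ sends $x$ to $x-e_k+A$ if $x\ge e_k$, and leaves $x$ unchanged otherwise. These maps are increasing on $(\Z\cup\{\infty\})^N$ and commute with increasing limits. So the chain started empty at time $-T$ increases, as $T\to\infty$, to a stationary ergodic process $X^*(t)$ that obeys the same maps.

The function $f(x)=x_i+\lambda_i(1-\rho)^{-1}\sum_lb_lx_l$ has drift $\gamma_i-\theta_i\one_{\{x_i>0\}}$. For the chain $X(t)$ started empty at time $0$, we therefore have
\[
0\le Ef(X(t))=\int_0^t\bigl(\gamma_i-\theta_iP(X_i(s)>0)\bigr)\,ds .
\]
Letting $t\to\infty$ gives $P(X_i^*(0)>0)\le u_i<1$. The event $\{X_i^*(t)=\infty\}$ does not depend on $t$, so it has probability $0$ or $1$, and hence $0$. The chain thus has a stationary law on $\Z^N$, and is positive recurrent.

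The process in real time regenerates whenever the system becomes empty, so its stationary law is given by time averages. Per unit of idle time, services $B_k$ that leave $v$ in the orbits at their start occur at rate $\theta_k\pi(v+e_k)$. The busy time per unit of idle time is therefore $\sum_k\theta_ku_kb_k=\kappa$. During such a service, the time integral of $z^{L(t)}$ has mean $z^v(1-a_k)/y$, where $L(t)$ is the vector of orbit sizes. Taking $z_l=1$ for $l\ne i$ and using (\ref{equ}),
\[
(1+\kappa)E\bigl(z_i^{L_i}\bigr)=\Pi+\sum_{k=0}^N\theta_k\frac{1-a_k}{y}D_k\Pi=\Pi+\frac{\theta_i}{\lambda_i}D_i\Pi .
\]
Since $\theta_i/\lambda_i=\kappa/u_i$, this is the first formula in (\ref{real}). Customers join orbit $i$ at rate $\gamma_i/(1+\kappa)$, so the second is Little's law. \qed

\paragraph{Proof of Lemma \ref{lem:K}.}
(i) In $I(Q)=0$, set $z_l=1$ for $l\ne i$, divide by $1-z_i$ and let $z_i\uparrow1$. This gives $\gamma_iQ_i(\one)=\lambda_i\sum_{k=0}^N\gamma_kb_kQ_k(\one)$. So $Q_1(\one),\dots,Q_N(\one)$ have a common value $c$, and $\kappa c=\lambda b_0+\kappa\rho c$. Hence $c=1$.

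(ii) Let $Z_0$ have pgf $a_0$. While $Z_n\ne0$, let $k_n$ be the first class in the given order that is present in $Z_n$. Obtain $Z_{n+1}$ by adding to $Z_n-e_{k_n}$ an independent vector with pgf $a_{k_n}$. At each step $\sum_lb_lZ_{n,l}$ falls in conditional mean by $(1-\rho)b_{k_n}$. So the hitting time $\tau$ of $0$ has finite mean. Put
\[
Q_k(z)=\frac{\lambda}{\gamma_k}\,E\sum_{n<\tau}\one_{\{k_n=k\}}z^{Z_n-e_k}.
\]
Summing $z^{Z_{n+1}}-z^{Z_n}$ over $n<\tau$ and taking expectations gives
\[
\lambda(1-a_0)=\sum_{k=1}^N\gamma_k(a_k-z_k)Q_k .
\]
By (i), $Q\in\K$. By construction, $Q_k$ does not involve the classes that precede $k$.

(iii) Since $\sum_{k\ge1}\gamma_k(1-z_k)=\kappa y$, equations (\ref{sums}) and (\ref{prof}) give
\begin{equation}\label{prof2}
\sum_{k=1}^N\gamma_k(a_k-z_k)(1-Q_k)=\sum_{k=0}^N\gamma_k(a_k-z_k)=\sum_{k=0}^N\gamma_k\bigl(\beta_k^*(y)-1+b_ky\bigr).
\end{equation}
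For $y\ge0$ the right side is at most $\kappa ry^2$. Take $z_k=1-\varepsilon b_k$ with $\varepsilon>0$ small. Then $y=\varepsilon\rho$ and $a_k-z_k\ge\varepsilon(1-\rho)b_k$, so
\[
(1-\rho)\sum_{k=1}^N\gamma_kb_k\,\frac{1-Q_k(z)}{\varepsilon}\le\kappa r\rho^2 .
\]
Letting $\varepsilon\downarrow0$ bounds all first moments uniformly over $\K$. So $\K$ is tight. It is also convex and closed, and a closed tight set of probability vectors is compact in $\ell^1$.

In the setting of Section \ref{sec:branch} the changes are as follows. In (i), the numbers $\gamma_kQ_k(\one)$ solve the traffic equations, whose solution is unique. In (ii) and (iii), replace $(b_1,\dots,b_N)$ by the positive vector $v=\sum_{n\ge0}M^n\one$. The mean decrease in (ii) is then $1$. At $z=\one-\varepsilon v$ we have $a_k-z_k\ge\varepsilon$ for $k\ge1$. The first equality in (\ref{prof2}) still holds, and its right side is $O(\varepsilon^2)$ by the traffic equations. In an ordinary Jackson network the $a_k$ are affine, so this right side is zero, which forces $Q_k=1$. \qed

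\paragraph{Proof of Lemma \ref{lem:mom}.}
Write $w_{ik}=w_{ik}(Q)$. Let $t_1,\dots,t_N\ge0$ and $T=\sum_it_i$. Put $z_i=1-\varepsilon t_i/\lambda_i$, so that $y=\varepsilon T$. For $k\ge1$,
\[
\gamma_k(a_k-z_k)=\varepsilon\kappa(t_k-\rho_kT)+o(\varepsilon),\qquad
1-Q_k=\varepsilon\sum_it_iw_{ik}+o(\varepsilon).
\]
The terms of order $\varepsilon^2$ in (\ref{prof2}) give
\[
\sum_{i,k=1}^Nt_i(t_k-\rho_kT)\,w_{ik}=rT^2 .
\]
The choice $t=e_i$ yields
\begin{equation}\label{row}
w_{ii}=r+\sum_{k=1}^N\rho_kw_{ik}.
\end{equation}
The choice $t_i=\rho_i\one_{\{i\in S\}}$, combined with (\ref{row}), yields
\[
\sum_{i,k\in S}\rho_i\rho_kw_{ik}=r\rho_S^2+\rho_S\sum_{i\in S}\rho_i(w_{ii}-r)=\rho_S\sum_{i\in S}\rho_iw_{ii}.
\]
Multiply (\ref{row}) by $\rho_i$, sum over $i\in S$, and substitute this identity to obtain (\ref{setid}). \qed

\paragraph{Proof of Lemma \ref{lem:ext}.}
Let $Q\in\K$. The series $g_k(z)=(1-\beta_k^*(\lambda_i(1-z)))/(1-z)$ has nonnegative coefficients, which sum to $\lambda_ib_k$. In particular $g_i(1)=\rho_i<1$. Setting $z_i=z$ and $z_l=1$ for $l\ne i$ in (\ref{prof}) gives, with $Q_{i0}=1$,
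\[
Q_{ii}(z)=\sum_{0\le k\le N,\ k\ne i}\frac{\gamma_kg_k(z)}{\gamma_i(1-g_i(z))}\,Q_{ik}(z).
\]
The fractions have nonnegative coefficients and add up to $h_i^-$. Putting $z=1$ shows that $h_i^-$ is a pgf. Multiplying a term by the pgf $Q_{ik}$ can only move its mass upward, so $h_i^-\le_{st}Q_{ii}$.

Now take the profile of Lemma \ref{lem:K}(ii) with $i$ first. It has $Q_{ik}=1$ for $k\ne i$, so $Q_{ii}=h_i^-$. Identity (\ref{setid}) with $S=\{i\}$ shows that its mean is $\lambda_iw_i^-$.

For the upper bound put $\zeta_i(z)=z$, and $\zeta_k(z)=\beta_k^*(y_i(z))$ for $1\le k\le N$, $k\ne i$. By the M/G/1 busy period formula, $\zeta_k$ is a pgf: it counts the class $i$ arrivals during a busy period that starts with $B_k$ and in which only the classes other than $i$ are served. At the point $\zeta(z)=(\zeta_1(z),\dots,\zeta_N(z))$ we have $y=y_i(z)$, so $a_k=z_k$ for $k\notin\{0,i\}$. Equation (\ref{prof}) reduces to
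\[
\gamma_i\bigl(\beta_i^*(y_i(z))-z\bigr)\,Q_i(\zeta(z))=\lambda\bigl(1-\beta_0^*(y_i(z))\bigr).
\]
The right side is positive for $z<1$. Hence $Q_i(\zeta(z))=h_i^+(z)$ for every profile. If $\eta$ has pgf $Q_i$, then $Q_i(\zeta(z))$ is the pgf of $\eta_i$ plus a nonnegative random sum. So $h_i^+$ is a pgf, and $Q_{ii}\le_{st}h_i^+$.

Finally, take the profile of Lemma \ref{lem:K}(ii) with $i$ last. There $Q_i$ depends only on $z_i$, so $Q_{ii}=h_i^+$. Identity (\ref{setid}), used with $S=\{1,\dots,N\}$ and with $S=\{i\}^c$, gives
\[
\rho_iw_{ii}=\frac{r\rho}{1-\rho}-\frac{r(\rho-\rho_i)}{1-\rho+\rho_i}=\rho_iw_i^+ .
\]
So the mean of $h_i^+$ is $\lambda_iw_i^+$. \qed

\end{document}
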